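\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}

\title{Minimizing pairwise risks without a hypothesis class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering, ranking and geometric embedding can be posed as the search for a labelling $f$ that minimizes $\E[D(X,X')\Phi(f(X),f(X'))]$, where $D$ is a real kernel and $\Phi$ is a binary relation on a possibly infinite set of labels. We determine when one can compete with \emph{all} measurable labellings. Labels may be randomized, and $D$ may be evaluated within the sample and between the sample and a new point. With this access to $D$, consistency uniformly over distributions and kernels bounded by one is possible if and only if $\Phi$ has finite VC dimension. If the dimension is $d$ and $D$ has a moment of order $p>1$, the excess risk is at most $n^{-\min\{1/2,(1-1/p)/d\}}$ up to logarithmic factors. This exponent is optimal over relations of dimension $d$. If $\Phi$ is semialgebraic, the exponent improves to $\min\{1/2,1-1/p\}$, whatever the dimension. As a consequence, the normalized edit distance of a graph to any class defined by a symmetric semialgebraic relation can be estimated within $\varepsilon$ from $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$ random vertices.
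\end{abstract}

\section{Introduction}

In many learning problems the loss is attached to pairs of observations, so that the empirical risk is a $U$-statistic. We consider the following setting. Let $X,X'$ be independent with law $P$ on a measurable space $\X$, and let $D:\X^2\to\R$ be a measurable kernel. We write $\|D\|_p$ for its norm in $L^p(P\times P)$. Let $\A$ be a measurable space of labels and let $\Phi:\A^2\to\{0,1\}$ be a known measurable function, called the \emph{link}. Neither $D$ nor $\Phi$ has to be symmetric. A \emph{rule} $f$ is a Markov kernel from $\X$ to $\A$. Its risk is
\[
W(f)=\E\left[D(X,X')\,\Phi(f(X),f(X'))\right],
\]
where the two labels are drawn independently given $X,X'$. Measurable maps $\X\to\A$ are special cases. From $n$ independent observations with law $P$, we want a rule whose risk is close to
\[
W^*=\inf\{W(f): f\text{ is a rule}\}.
\]
The link $\one\{a=b\}$ describes clustering and $\one\{a<b\}$ describes ranking. The link $\one\{\|a-b\|\le1\}$ on $\R^\kappa$ asks for an embedding in which similar points are close.

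The statistical theory of these problems begins by choosing a class of rules. \citet{CLV08} and \citet{Cle14} treat bounded losses and classes of controlled complexity by means of $U$-processes. \citet{JL16} introduced a median-of-means estimator that removes the boundedness assumption. For a class $\Pi$ of $N$ partitions they obtain, with probability at least $1-2\delta$,
\begin{equation}\label{eq:JL}
W(\wh f)-\min_{f\in\Pi}W(f)\le C\|D\|_2\sqrt{\frac{\log(N/\delta)}{n}},
\end{equation}
and they single out infinite classes as the remaining difficulty. Such a bound says nothing about the gap between the best rule of the class and $W^*$. Here we ask whether a class is needed at all.

For finitely many labels and bounded $D$, the question is close to that of sampling dense constraint satisfaction problems. \citet{GGR98} showed that a sample of size $\mathrm{poly}(1/\varepsilon)$ determines the maximum cut density within $\varepsilon$, together with a nearly optimal cut. For the optimal value, \citet{AFKK03}, \citet{RV07} and \citet{MS08} reduced the sample size to $O(\varepsilon^{-4})$. The order $\varepsilon^{-2}$ was reached recently by \citet{BK26} and \citet{He26} for maximum cut, and by \citet{BW26} for alphabets of fixed size. \citet{BHHS11} give bounds polynomial in $1/\varepsilon$ and $\log|\A|$, and \citet{FK22} study the cut norm of unbounded kernels.

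For infinitely many labels, the closest work we know of concerns property testing. Graphs of bounded VC dimension have regularity partitions of polynomial size \citep{AFN07,LS10}. Using this, \citet{GS17} proved that semialgebraic graph properties are testable with $\mathrm{poly}(1/\varepsilon)$ vertices, where the degree of the polynomial depends on the property. See \citet{FR21} for polynomial bounds on estimating the distance to certain graph classes.

To describe our results, put $\Phi_1(a,b)=\Phi(a,b)$ and $\Phi_2(a,b)=\Phi(b,a)$. The \emph{dimension} of $\Phi$ is the VC dimension of the family of sets
\[
\{(b,o)\in\A\times\{1,2\}:\Phi_o(a,b)=1\},\qquad a\in\A.
\]
It depends on the link only, and puts no restriction on $\X$, $D$ or $f$. We call $\Phi$ \emph{semialgebraic} if $\A\subset\R^\kappa$ and $\{\Phi=1\}$ are finite Boolean combinations of polynomial inequalities. We call a procedure \emph{local} if the label it gives to $x$ depends on $D$ only through the values of $D$ between observations and between $x$ and the observations. For $p\in(1,\infty]$ and $d\ge1$, let
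\begin{equation}\label{eq:exponents}
\alpha(d,p)=\min\left\{\frac12,\frac{1-1/p}{d}\right\},\qquad
\beta(p)=\min\left\{\frac12,1-\frac1p\right\}.
\end{equation}
Theorems \ref{thm:upper} and \ref{thm:lower} are the main results. They show the following.
\begin{enumerate}
\item Some local procedure has expected excess risk tending to zero, uniformly over $\X$, $P$ and $|D|\le1$, if and only if $\Phi$ has finite dimension.
\item If $\|D\|_p\le1$, the minimax excess risk for the hardest links of dimension at most $d$ is $n^{-\alpha(d,p)}$, up to logarithmic factors. For $d\ge2$ this is $n^{-1/d}$ for bounded kernels but only $n^{-1/(2d)}$ under finite variance.
\item For each nonconstant semialgebraic link it is $n^{-\beta(p)}$, up to logarithmic factors. This is the rate for estimating the mean of a single real variable.
\end{enumerate}
One procedure attains all the upper bounds, without knowing $p$ or $\|D\|_p$. It returns a randomized rule and must be able to evaluate $D$ at a new point. Supervised problems in which $D$ involves an unobserved response are therefore not covered.

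\medskip\noindent{\bf Example.} Uniform deviation bounds cannot give such results. Let $P$ be uniform on $[0,1]$, $D(x,y)=\mathrm{sign}(x-y)$ and $\Phi(a,b)=\one\{a<b\}$. The map $x\mapsto x$ has the optimal risk $-1/2$. The map that equals $x$ on the sample and $-x$ elsewhere has the worst possible risk $1/2$. These two maps have the same empirical risk and the same median-of-means risk.

\medskip
Thus what matters is how a labelling of the sample is extended. We replace the labelled sample, a little at a time, by the population labelled with best responses. This is a variant of the method of \citet{FW56}, related to the greedy insertion of \citet{MS08}. Its analysis requires a law of large numbers only for the \emph{cost} of the best response. We prove this law by chaining, using approximations built from few observations, in the spirit of \citet{GGR98} and of sample compression \citep{LW86}.

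Section \ref{sec:upper} defines the procedure and proves the upper bounds. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:appl} gives applications. The Appendix collects standard tools and proves a counting lemma.

\section{Minimization over all rules}\label{sec:upper}

Put $D_1(x,y)=D(x,y)$ and $D_2(x,y)=D(y,x)$, and define the symmetric loss
\[
h\big((x,a),(y,b)\big)=\frac12\sum_{o=1}^2D_o(x,y)\Phi_o(a,b).
\]
When an argument of $h$ is a signed measure on $\X\times\A$, we integrate against it. For $\ell\in\A^k$, the \emph{trace} of $a$ on $\ell$ is $\{(j,o)\in[k]\times\{1,2\}:\Phi_o(a,\ell_j)=1\}$. Let $\T(\ell)$ be the family of the traces of all $a\in\A$. If $\Phi$ has dimension at most $d$, Sauer's lemma gives $|\T(\ell)|\le(2k+1)^d$.

Let $m=\lfloor n/(2+\log_2n)\rfloor$. If $m<2$ we return any rule. Otherwise we take $m$ observations $X_1,\ldots,X_m$, with empirical measure $P_m$, and choose a \emph{pilot} labelling $s\in\A^m$ that minimizes
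\[
\wh W(s)=\frac1{m^2}\sum_{i\ne j}D(X_i,X_j)\Phi(s_i,s_j).
\]
Set $\wh\nu=m^{-1}\sum_i\delta_{(X_i,s_i)}$ and $\lambda_0=0$. For $t=1,\ldots,m$, do the following.
\begin{enumerate}
\item Form the probability measure and the best response
\[
\rho_t=\Big(1-\frac{t-1}m\Big)\wh\nu+\frac{\lambda_{t-1}}m,\qquad
f_t(x)\in\mathop{\rm argmin}_{a\in\A}h\big((x,a),\rho_t\big).
\]
\item Let $b(t)$ be the largest power of $2$ dividing $t$. Take unused observations $Y_{t,u}$, $t-b(t)<u\le t$, and set
\[
\lambda_t=\lambda_{t-b(t)}+\sum_{t-b(t)<u\le t}\delta_{(Y_{t,u},\,f_u(Y_{t,u}))}.
\]
\end{enumerate}
The output $\ol f$ gives $x$ the label $f_U(x)$, where $U$ is uniform on $[m]$ and is drawn anew for each point.

The procedure is local and uses $m+\sum_tb(t)\le m(2+\log_2m)\le n$ observations. Each minimization is over finitely many patterns of values of $\Phi$. We fix a representative of every pattern and an order for breaking ties. Then only finitely many labels can occur, everything is measurable, and each $f_t$ takes at most $(4m+1)^d$ values.

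The measure $\lambda_t$ consists of blocks whose sizes form the binary expansion of $t$, as in \citet{BS80}. Each block is drawn after the maps that label it have been determined. This is what allows us to use the VC dimension although the labels are chosen adaptively.

Below, $C,c>0$ are constants that may change from line to line. They depend only on $d$, or on $\Phi$ in statements about semialgebraic links.

\begin{theorem}\label{thm:upper}
Let $p\in(1,\infty]$ and $\|D\|_p<\infty$. Suppose either that $\Phi$ has dimension at most $d$ and $\alpha=\alpha(d,p)$, or that $\Phi$ is semialgebraic and $\alpha=\beta(p)$. Then, for $n\ge2$,
\begin{equation}\label{eq:main}
\E W(\ol f)-W^*\le C\|D\|_p\,n^{-\alpha}\log^4n.
\end{equation}
Moreover, for every $m\ge2$ and every pilot $s$ that is a measurable, finitely valued function of $X_1,\ldots,X_m$, whether or not it minimizes $\wh W$,
\begin{equation}\label{eq:pilot}
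\E W(\ol f)\le\E\wh W(s)+C\|D\|_p\,m^{-\alpha}\log^3m.
\end{equation}
\end{theorem}

A median-of-means selection, as in \eqref{eq:JL}, gives exponential confidence.

\begin{cor}\label{cor:conf}
Under the assumptions of Theorem \ref{thm:upper}, let $\delta\in(0,1/2)$ satisfy $\log(1/\delta)\le cn$. There is a local procedure, depending on $\delta$, whose output satisfies, with probability at least $1-\delta$,
\[
W(\wh f)-W^*\le C\|D\|_p\left(\frac{\log(1/\delta)}n\right)^{\alpha}\log^4n.
\]
\end{cor}

\begin{proof}
Divide half of the sample into $V=\lceil\log_2(2/\delta)\rceil$ blocks and run the procedure on each. Excess risks are nonnegative. By Markov's inequality and independence, with probability at least $1-\delta/2$ one of the $V$ outputs has excess risk at most $C\|D\|_p(V/n)^\alpha\log^4n$.

Divide the other half into pairs. For each output, the losses on these pairs are conditionally i.i.d., with $L^p$ norm at most $\|D\|_p$. By \eqref{eq:mom} and the union bound, with probability at least $1-\delta/2$ their medians of means estimate all $V$ risks within $C\|D\|_p(V/n)^{\beta(p)}$. Choose the output with the smallest estimate and use $\beta(p)\ge\alpha$.
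\end{proof}

The rest of this section proves Theorem \ref{thm:upper}. Semialgebraic links have finite dimension (Lemma \ref{lem:count}), so throughout we assume that the dimension is at most $d$.

To dispose of diagonal terms, attach to each point an independent uniform tag in $[0,1]$, and let all kernels vanish on pairs with equal tags. This changes no norm or risk, and it changes each $f_t$ only on a $P$-null set. Now $h(\wh\nu,\wh\nu)=\wh W(s)$.

We shall compare $D$ with a truncated kernel $D'$, although the procedure is always run with $D$. Let $h'$ be the loss built from $D'$, and put
\[
\psi'_t(x)=\min_{a}h'\big((x,a),\rho_t\big),\qquad
\Delta(D')=\max_{t\le m}\E(P-P_m)\psi'_t.
\]

\begin{lemma}\label{lem:descent}
For any square-integrable kernel $D'$,
\[
\E W(\ol f)-\E\wh W(s)\le2\Delta(D')+C\|D'\|_2\sqrt{\frac{\log m}m}+12\|D-D'\|_1+\frac{4\|D\|_1}m.
\]
\end{lemma}

\begin{proof}
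Let $\mu_t$ be the law of $(X,f_t(X))$ given the data, and put
\[
\nu_t=\Big(1-\frac tm\Big)\wh\nu+\frac1m\sum_{u\le t}\mu_u.
\]
Then $h(\nu_0,\nu_0)=\wh W(s)$, $h(\nu_m,\nu_m)=W(\ol f)$, and
\begin{equation}\label{eq:step}
h(\nu_t,\nu_t)-h(\nu_{t-1},\nu_{t-1})
=\frac2m\,h(\mu_t-\wh\nu,\nu_{t-1})+\frac1{m^2}\,h(\mu_t-\wh\nu,\mu_t-\wh\nu).
\end{equation}
The last term has expectation at most $4\|D\|_1/m^2$. Define
\[
\psi_t(x)=\min_ah\big((x,a),\rho_t\big),\qquad
e_t(x)=\max_a\big|h\big((x,a),\rho_t-\nu_{t-1}\big)\big|.
\]
By the definition of $f_t$ we have $h(\mu_t,\rho_t)=P\psi_t$, while $h(\wh\nu,\rho_t)\ge P_m\psi_t$ for any pilot. Hence
\begin{equation}\label{eq:gap}
h(\mu_t-\wh\nu,\nu_{t-1})\le(P-P_m)\psi_t+(P+P_m)e_t.
\end{equation}

Let $e'_t$ be defined like $e_t$, with $h'$ in place of $h$. For $\rho=\rho_t$ or $\rho=\nu_{t-1}$,
\[
\max_a\big|(h-h')\big((x,a),\rho\big)\big|\le\frac12\sum_o\int|D_o-D'_o|(x,y)\,d\rho(y,b).
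\]
The right-hand side does not involve the labels. Its integral in $x$ against $P$ or $P_m$ has expectation at most $\|D-D'\|_1$. So replacing $\psi_t,e_t$ by $\psi'_t,e'_t$ in \eqref{eq:gap} costs at most $6\|D-D'\|_1$ in expectation.

The measure $m(\rho_t-\nu_{t-1})$ is a sum of centered blocks
\[
\sum_{t'-b(t')<u\le t'}\big(\delta_{(Y_{t',u},f_u(Y_{t',u}))}-\mu_u\big),
\]
whose sizes are distinct powers of $2$, at most $m$. Condition on the observations used before a given block, of size $b$, was drawn. They include $X_1,\ldots,X_m$. The labelled points of the block are then independent, with laws $\mu_u$. These laws use at most $m(4m+1)^d$ labels in all, on which there are at most $m^C$ traces. By \eqref{eq:nem}, the conditional expected contribution of the block to $me'_t(x)$ is at most
\[
C\Big(b\log m\sum_o\int D'_o(x,y)^2\,dP(y)\Big)^{1/2}.
\]
Summing over the blocks gives $\E(P+P_m)e'_t\le C\|D'\|_2\sqrt{(\log m)/m}$. It remains to sum \eqref{eq:step} over $t$.
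\end{proof}

\subsection{A law of large numbers for the cost of the best response}

Fix $t$. We can write $\rho_t=m^{-1}\sum_{j=1}^{2m}w_j\delta_{(Z_j,\ell_j)}$, where the $Z_j$ are i.i.d., $Z_i=X_i$ for $i\le m$, and the weights $w_j\in[0,1]$ are deterministic. (We pad the list with points of weight zero.) The labels $\ell_j$ depend on the data.

Let $\Omega=[2m]\times\{1,2\}$. Write $\langle\cdot,\cdot\rangle$ and $|\cdot|_q$ for the inner product and the $L^q$ norm with respect to the uniform probability on $\Omega$. Define
\[
z(x)_{j,o}=2w_jD'_o(x,Z_j),\qquad \Psi_\T(z)=\min_{T\in\T}\langle z,\one_T\rangle.
\]
Then $\psi'_t(x)=\Psi_{\T(\ell)}(z(x))$. For a function $g$ on $\R^\Omega$, we write $Pg$ and $P_mg$ for the integrals of $x\mapsto g(z(x))$.

Let $q\in\{2,\infty\}$. A \emph{$(\gamma,H)$-sketch in $L^q$} is a deterministic set $\G$ of at most $e^H$ functions on $\R^\Omega$ with two properties. First, each member is a minimum of finitely many linear forms and depends on at most $H$ coordinates. Second, for every $\T\in\{\T(\ell):\ell\in\A^{2m}\}$ there is a random element $g$ of $\G$ such that
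\[
\E\big(g(z)-\Psi_\T(z)\big)^2\le\gamma^2|z|_q^2\qquad\text{for all }z\in\R^\Omega.
\]

\begin{lemma}\label{lem:chain}
Suppose that $(\gamma_r,H_r)$-sketches in $L^q$ exist for $r=1,\ldots,R$, with $H_r$ nondecreasing, and put $\gamma_0=1$. Then
\[
\Delta(D')\le8\|D'\|_q\Big(\gamma_R+\sum_{r=1}^R(\gamma_r+\gamma_{r-1})\sqrt{H_r/m}\Big).
\]
\end{lemma}

\begin{proof}
Assume $M=\|D'\|_q<\infty$. Given the data, draw the element $g_r$ of the $r$th sketch associated with $\T=\T(\ell)$, and let $g_0=0$. Both $\E|z(X)|_q^2$ and $\E|z(X_i)|_q^2$ are at most $4M^2$. Hence, for $0\le r\le R$,
\[
\E P(g_r-\Psi_\T)^2\le4M^2\gamma_r^2,\qquad \E P_m(g_r-\Psi_\T)^2\le4M^2\gamma_r^2.
\]
In particular $\E(P-P_m)(\Psi_\T-g_R)\le4M\gamma_R$, and
\[
v_r^2:=\E(P+P_m)(g_r-g_{r-1})^2\le8M^2(\gamma_r+\gamma_{r-1})^2.
\]

The increment $g_r-g_{r-1}$ lies in a deterministic set of at most $e^{2H_r}$ functions. Fix a member $u$ of this set. It involves only coordinates $(j,o)$ with $j$ in some set $J$ of size at most $2H_r$. For $\theta>0$, put $u_i=u(z(X_i))$ and
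\[
\zeta_i=\theta(Pu-u_i)-\frac{\theta^2}2(Pu^2+u_i^2).
\]
Given $(Z_j)_{j\in J}$, the $u_i$ with $i\notin J$ are i.i.d., with mean $Pu$ and second moment $Pu^2$. The inequality $e^{y-y^2/2}\le1+y+y^2/2$, valid for all real $y$, shows that the corresponding $e^{\zeta_i}$ have conditional mean at most $1$. For $i\in J$ we have $\zeta_i\le1$, since $y-y^2/2\le1/2$ and $(Pu)^2\le Pu^2$. Therefore
\[
\E\exp\Big(\theta m(P-P_m)u-\frac{\theta^2m}2(P+P_m)u^2\Big)\le e^{2H_r}.
\]
Summing over $u$ and applying Jensen's inequality, we obtain
\[
\E(P-P_m)(g_r-g_{r-1})\le\frac{4H_r}{\theta m}+\frac{\theta v_r^2}2.
\]
The infimum over $\theta$ is $v_r\sqrt{8H_r/m}$. Sum over $r$.
\end{proof}

\subsection{Kernels with finite variance}

The next bound depends on the number of \emph{families} of traces,
\[
G(k)=\big|\{\T(\ell):\ell\in\A^k\}\big|,
\]
and not only on the size of each family. This is the quantity that is small for semialgebraic links. The following lemma is proved in the Appendix.

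\begin{lemma}\label{lem:count}
If $\Phi$ is semialgebraic, then it has finite dimension and $\log G(k)\le Ck\log(2k)$. If $\Phi$ has dimension at most $1$, then $\log G(k)\le Ck\log^2(2k)$.
\end{lemma}

\begin{lemma}\label{lem:L2}
If $\Phi$ is semialgebraic or has dimension at most $1$, then
\[
\Delta(D')\le C\|D'\|_2\,m^{-1/2}\log^3m.
\]
\end{lemma}

\begin{proof}
Let $R=\lceil\log_2m\rceil$, $1\le r\le R$ and $k=2^r$. Draw $\omega_i=(j_i,o_i)$, $i\le k$, independently and uniformly from $\Omega$. For $\T=\T(\ell)$, set
\[
g(z)=\min_{T\in\T}\frac1k\sum_{i=1}^kz_{\omega_i}\one_T(\omega_i).
\]
Since $|\T|\le(4m+1)^d$, inequality \eqref{eq:nem} gives $\E(g(z)-\Psi_\T(z))^2\le C|z|_2^2(\log m)/k$. The function $g$ involves at most $k$ coordinates. It is determined by $(\omega_i)$ and $\T(\ell_{j_1},\ldots,\ell_{j_k})$, so there are at most $(4m)^kG(k)$ possibilities for it. By Lemma \ref{lem:count} we obtain sketches in $L^2$ with
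\[
\gamma_r=C2^{-r/2}\sqrt{\log m},\qquad H_r=C2^r\log^2m.
\]
Each of the $R+1$ terms in Lemma \ref{lem:chain} is at most $Cm^{-1/2}\log^{3/2}m$.
\end{proof}

\subsection{General links and moments of order $p$}

For a general link we start with bounded kernels. We use the following tree, which is defined for any family $\T$ of VC dimension at most $d$ on a finite set.

For $l=0,\ldots,r$, let $\T_l$ be a maximal subfamily whose members are at normalized Hamming distance greater than $2^{-l}$ from one another. Then $|\T_0|=1$, and $|\T_l|\le C2^{ld}$ by \eqref{eq:haussler}. The members of $\T_l$ are the nodes of level $l$. The parent of a node $T$ of level $l\ge1$ is a nearest member $T'$ of $\T_{l-1}$. To this node we attach the vector $v=\one_T-\one_{T'}$, and to the root we attach its indicator. At level $l$ we have $|v|_1\le2^{1-l}$, and the vectors along the path from the root to $T$ add up to $\one_T$.

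\begin{lemma}\label{lem:Linf}
If $\Phi$ has dimension at most $d$, where $d\ge2$, then
\[
\Delta(D')\le C\|D'\|_\infty\,m^{-1/d}\log^3m.
\]
\end{lemma}

\begin{proof}
Let $R=\lceil(\log_2m)/d\rceil$ and $1\le r\le R$, and build the tree of depth $r$ for $\T$. We sparsify its vectors by Maurey's method \citep{Pis81}. At a node of level $l$ with $v\ne0$, replace $\langle z,v\rangle$ by the average of $|v|_1z_\omega v_\omega$ over $4^{r-l}$ independent uniform points $\omega$ of the support of $v$. Do this independently at all nodes. Let $g(z)$ be the minimum, over the nodes of level $r$, of the sum of these linear forms along the path from the root.

By Hoeffding's lemma, the error at one node is centered and sub-Gaussian with variance factor $4^{1-r}|z|_\infty^2$. The error along a path has $r+1$ times this variance factor, and there are at most $C2^{rd}$ paths. The largest absolute error therefore has second moment at most $Cr^24^{-r}|z|_\infty^2$. Also $|\Psi_{\T_r}(z)-\Psi_\T(z)|\le2^{-r}|z|_\infty$.

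The number of nodes and the number of sampled coordinates are at most
\[
C\sum_{l=0}^r2^{ld}4^{r-l}\le Cr2^{rd}.
\]
The function $g$ is determined by the shape of the tree, the numbers $|v|_1$, and the sampled coordinates with their signs. This takes $O(\log m)$ bits per node and per sampled coordinate. We obtain sketches in $L^\infty$ with
\[
\gamma_r=Cr2^{-r},\qquad H_r=Cr2^{rd}\log m.
\]
Since $2^{r(d/2-1)}\le Cm^{1/2-1/d}$ for $r\le R$, each of the $R+1$ terms in Lemma \ref{lem:chain} is at most $Cm^{-1/d}\log^2m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By homogeneity assume $\|D\|_p=1$. For finite $p$, the kernel $D'=D\one\{|D|\le B\}$ satisfies $\|D-D'\|_1\le B^{1-p}$. If $p\le2$, it also satisfies $\|D'\|_2\le B^{1-p/2}$.

Suppose first that $\Phi$ is semialgebraic or that $d=1$, and put $\epsilon=m^{-1/2}\log^3m$. For $p\ge2$, Lemmas \ref{lem:descent} and \ref{lem:L2} with $D'=D$ give \eqref{eq:pilot}. For $p<2$, take $B=\epsilon^{-2/p}$. The same lemmas bound $\E W(\ol f)-\E\wh W(s)$ by
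\[
C\big(B^{1-p/2}\epsilon+B^{1-p}\big)+4/m\le C\epsilon^{2-2/p}+4/m,
\]
which again gives \eqref{eq:pilot}.

For $d\ge2$, put $\epsilon=m^{-1/d}\log^3m$ and $B=\epsilon^{-1/p}$, with $D'=D$ if $p=\infty$. Lemmas \ref{lem:descent} and \ref{lem:Linf} give the bound $C\epsilon^{1-1/p}+4/m$. This completes the proof of \eqref{eq:pilot}.

Finally, labelling $X_1,\ldots,X_m$ independently with any rule $f$ gives expected empirical risk $(1-1/m)W(f)$. Hence
\begin{equation}\label{eq:erm}
\E\min_s\wh W(s)\le W^*+\|D\|_1/m.
\end{equation}
If $m\ge2$, then $m\ge cn/\log n$ and \eqref{eq:main} follows. The remaining values of $n$ are bounded, and every rule has excess risk at most $\|D\|_1$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We now show that the exponents in Theorem \ref{thm:upper} cannot be improved and that finite dimension is necessary. Parts (i) and (ii) apply to all procedures, including those that know $D$ completely.

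\begin{theorem}\label{thm:lower}
Let $p\in(1,\infty]$.
\begin{itemize}
\item[(i)] Let $\Phi$ be nonconstant and of finite dimension. There is $c=c(\Phi)>0$ with the following property. For $1\le L\le n$ there is a kernel $D$ on a finite space such that, for every procedure, some $P$ with $\|D\|_p\le1$ satisfies
\[
\mathbb P\big\{W(\wh f)-W^*\ge c(L/n)^{\beta(p)}\big\}\ge e^{-L}/4.
\]
\item[(ii)] Let $d\ge2$ and $\eta>0$. There are a symmetric link of dimension at most $d$ and $c=c(d,\eta)>0$ with the following property. For all large $n$ there is a kernel $D$ on a finite space such that, for every procedure, some $P$ with $\|D\|_p\le1$ satisfies
\[
\E W(\wh f)-W^*\ge c\,n^{-\alpha(d,p)-\eta}.
\]
If the link may depend on $n$, the factor $n^{-\eta}$ can be replaced by $(\log n)^{-C(d)}$.
\item[(iii)] Let $\Phi$ have infinite dimension. For every $n$ and every local procedure, there are $P$ and $|D|\le1$ on a finite space such that $\E W(\wh f)-W^*\ge1/10$.
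\end{itemize}
\end{theorem}

\begin{proof}
All the kernels below live on finite spaces and vanish on the diagonal. Drawing the label of each point of $\X$ once, independently, turns a rule into a random map $\X\to\A$ with the same expected risk under every $P$. By rescaling, it is enough in (i) and (ii) to bound $\|D\|_p$ by a constant.

\smallskip
(i) Let $U,V$ be disjoint finite sets. Consider systems of constraints $\Phi(f(u),f(v))=y_{uv}$, with at most one constraint for each $(u,v)\in U\times V$. As the dimension is finite, some such system is unsatisfiable. Take a minimal one. It has at least two constraints because $\Phi$ is nonconstant. Hence some point $x_0$ occurs in some, but not all, of its constraints.

Let $q_0=1/(4|U\cup V|)$, $0<q\le q_0$ and $0<\theta\le1/2$. The laws $P_\pm$ give mass $q(1\pm\theta)$ to $x_0$, mass $q_0$ to each other point of $U\cup V$, and the remaining mass to one extra point. On a constrained pair put
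\[
D(u,v)=(1-2y_{uv})\times\begin{cases}q^{-1/p}&\text{if }x_0\in\{u,v\},\\ q^{1-1/p}/q_0&\text{otherwise,}\end{cases}
\]
and put $D=0$ elsewhere. Then $\|D\|_p\le C(\Phi)$ under both laws.

Write $A=q_0q^{1-1/p}$. Under $P_\pm$, violating a constraint costs $A(1\pm\theta)$ if it involves $x_0$, and $A$ otherwise. By minimality, any single constraint can be the only one violated. The optimal total cost is therefore $A$ under $P_+$ and $A(1-\theta)$ under $P_-$. Every map violates some constraint, so its two excess risks add up to at least $A\theta$. The same then holds for every rule.

We have $\mathrm{KL}(P_+,P_-)\le\chi^2(P_+,P_-)\le16q\theta^2$. If $16nq\theta^2\le L$, then by \eqref{eq:BH} the excess risk is at least $A\theta/2$ with probability at least $e^{-L}/4$ under one of the two laws. Take $(q,\theta)=(q_0,\sqrt{L/n}/4)$ if $p\ge2$, and $(q,\theta)=(q_0L/n,1/2)$ if $p<2$.

\smallskip
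(ii) Fix an integer $r>2^d+1$. Call a $d$-uniform hypergraph \emph{admissible} if it contains no complete hypergraph on $r$ vertices. Let $\Phi$ be the adjacency relation of the disjoint union of the vertex--edge incidence graphs of all admissible hypergraphs on $[k]$, $k\ge1$. Thus a label is a vertex or an edge of such a hypergraph.

A shattered set $S$ lies in one neighborhood. Either it consists of vertices of one edge, and $|S|\le d$, or it consists of edges. In the second case each member lies in at least $2^{|S|-1}$ neighborhoods, so $|S|\le2^{|S|-1}\le d$. Hence $\Phi$ has dimension at most $d$.

Let $k\ge r$. A \emph{request} is a pair $(e,j)$, where $e$ is a $d$-subset of $[k]$ and $j\in[k]\setminus e$. The space $\X$ consists of $[k]$ and of the triples $(e,j,y)$, where $(e,j)$ is a request and $y\in\{0,1\}$. For $i\in[k]$ put
\[
D\big((e,j,1),i\big)=k^{1/p}\big(\one\{i=j\}-\one\{i\in e\}\big),
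\]
and put $D=0$ elsewhere. For a hypergraph $\tau$ on $[k]$, let $P_\tau$ be the equal mixture of the uniform law on $[k]$ and the law of $(e,j,\one\{e\in\tau\})$ for a uniform request. Then $\|D\|_p\le d+1$.

Say that a map $f$ \emph{serves} $(e,j)$ if $f(e,j,1)$ is adjacent to $f(i)$ for all $i\in e$, but not to $f(j)$. If $\tau$ is admissible, the natural map into its incidence graph serves every request with $e\in\tau$. Comparing with this map, we find that under $P_\tau$
\begin{equation}\label{eq:unserved}
W(f)-W^*\ge\tfrac14k^{1/p-1}\,u(f,\tau),
\end{equation}
where $u(f,\tau)$ is the fraction of all requests that have $e\in\tau$ and are not served.

We claim that no map serves all the requests contained in an $r$-set $I\subset[k]$. Suppose that $f$ does. Then $f$ is injective on $I$. Since $d\ge2$, any two labels in $f(I)$ have a common neighbor, so they all lie on one side of one incidence graph. If they are vertices, every $d$ of them form an edge, which contradicts admissibility. If they are edges, fix $i\in I$. For distinct $i',j\in I\setminus\{i\}$, some vertex of $f(i)$ belongs to $f(i')$ but not to $f(j)$. The $r-1$ sets $f(i')\cap f(i)$ are thus distinct, which contradicts $r-1>2^d$. This proves the claim. Averaging over $I$, we see that every map fails to serve at least a fraction $\theta=r^{-(d+1)}$ of all requests.

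Let $k\ge r$ be the smallest integer with $\binom kd\ge2n/\theta$. Let $\tau$ contain each $d$-set independently with probability $\pi$. At most $n$ of the $d$-sets occur in the sample, and they account for at most a fraction $\theta/2$ of the requests. Given the sample, each other $d$-set still belongs to $\tau$ with probability $\pi$. Therefore the random map $f$ obtained from $\wh f$ satisfies $\E u(f,\tau)\ge\pi\theta/2$. Also, $\tau$ fails to be admissible with probability at most $k^r\pi^{\binom rd}$. By \eqref{eq:unserved}, for some admissible $\tau$,
\[
\E W(\wh f)-W^*\ge\tfrac14k^{1/p-1}\Big(\frac{\pi\theta}2-k^r\pi^{\binom rd}\Big).
\]
For the first assertion, take $\pi=k^{-\eta}$ and fix $r$ with $\eta(\binom rd-1)>r$. For the second, take $\pi=1/2$ and $r=\lceil4\log_2n\rceil+1$. In both cases, for large $n$, the bracket is at least $\pi\theta/4$ and $k\le C(n/\theta)^{1/d}$. Since $\alpha(d,p)=(1-1/p)/d$, both assertions follow.

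\smallskip
(iii) Let $P$ be uniform on the disjoint union of two sets $U,V$ of size $k=40n$. Let $D$ consist of independent random signs on $U\times V$ and vanish elsewhere. Some shattered subset of $\A\times\{1,2\}$ has $k$ elements with the same second coordinate. Hence every binary matrix on $U\times V$ has the form $\Phi(f(u),f(v))$, and the average of $W^*$ over $D$ is $-1/8$.

If neither $u$ nor $v$ occurs in the sample, the labels that a local procedure gives them are independent of $D(u,v)$. The remaining pairs have total mass at most $n/k$. So the average of $W(\wh f)$ is at least $-1/40$, and some $D$ gives expected excess risk at least $1/10$.
\end{proof}

\section{Ranking, embedding and graph editing}\label{sec:appl}

Take $\A=\R$ and $\Phi(a,b)=\one\{a<b\}$, so that $D(x,y)$ is the cost of ranking $x$ below $y$. No transitivity is assumed of these costs. As $a$ increases, each $\Phi_o(a,b)$ changes value only once. Two elements $(b,o)$ therefore show at most three patterns, and the dimension is $1$. By Corollary \ref{cor:conf}, if $\|D\|_2<\infty$ and $\log(1/\delta)\le cn$, then with probability at least $1-\delta$,
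\begin{equation}\label{eq:rank}
W(\wh f)-W^*\le C\|D\|_2\sqrt{\frac{\log(1/\delta)}n}\,\log^4n,
\end{equation}
with a numerical constant $C$. The benchmark includes every measurable scoring function. The equality link also has dimension at most $1$, so \eqref{eq:rank} applies to the clustering risk in \eqref{eq:JL} as well.

For the link $\one\{\|a-b\|\le1\}$ on $\R^\kappa$, the dimension grows with $\kappa$. Since this link is semialgebraic, \eqref{eq:rank} still holds, and $\kappa$ affects only the constant. By Theorem \ref{thm:lower}(i), in all these examples the dependence on $n$ and on small $\delta$ is optimal up to the factor $\log^4n$.

Our last application concerns graphs. For a symmetric link $\Phi$, let $\mathcal H_\Phi$ be the class of graphs whose vertices can be labelled so that distinct vertices are adjacent exactly when their labels satisfy $\Phi=1$. Interval graphs, permutation graphs and intersection graphs of balls in $\R^\kappa$ arise from semialgebraic links. For a graph $\Gamma$ on $N$ vertices, let $\mathrm{dist}_\Phi(\Gamma)$ be $N^{-2}$ times the smallest number of entries of the adjacency matrix that must be changed to reach $\mathcal H_\Phi$.

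\begin{cor}
Let $\Phi$ be symmetric and $\varepsilon\in(0,1/2)$. Put $\gamma=2$ if $\Phi$ is semialgebraic, and otherwise put $\gamma=\max\{2,d\}$ if $\Phi$ has finite dimension $d$. For every graph $\Gamma$, one can estimate $\mathrm{dist}_\Phi(\Gamma)$ within $\varepsilon$, with probability at least $2/3$, from the adjacencies among $C\varepsilon^{-\gamma}\log^{3\gamma}(1/\varepsilon)$ independent uniform vertices.
\end{cor}

\begin{proof}
Let $P$ be uniform on the vertices and $D(u,v)=(1-2\Gamma_{uv})\one\{u\ne v\}$. Since $D$ vanishes on the diagonal, randomized rules do no better than maps, and $\mathrm{dist}_\Phi(\Gamma)=\E\Gamma_{XX'}+W^*$. Use the estimate
\[
\frac1{m^2}\sum_{i\ne j}\Gamma_{X_iX_j}+\min_s\wh W(s).
\]
By \eqref{eq:erm}, by \eqref{eq:pilot} with $p=\infty$, and because $W(\ol f)\ge W^*$, its bias is at most $Cm^{-1/\gamma}\log^3m$. The observations $Y_{t,u}$ are needed only in this argument, not for the estimate. Changing one $X_i$ changes the estimate by $O(1/m)$, so its variance is $O(1/m)$. Chebyshev's inequality finishes the proof.
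\end{proof}

We have not determined the exact logarithmic factors, and we have treated only binary links of order two. The results are statistical: minimizing $\wh W$ is computationally hard in general, although \eqref{eq:pilot} allows a heuristic to supply the pilot.

\section{Appendix}

\subsection{Standard inequalities}

For independent random vectors $\xi_1,\ldots,\xi_k$ in $\R^L$, Nemirovski's inequality \citep[Chapter 11]{BLM13} states that
\begin{equation}\label{eq:nem}
\E\Big\|\sum_i(\xi_i-\E\xi_i)\Big\|_\infty^2\le C\log(2L)\sum_i\E\|\xi_i\|_\infty^2.
\end{equation}

If a family $\T$ on a finite set has VC dimension at most $d$, and its members are at normalized Hamming distance at least $\epsilon\in(0,1]$ from one another, then by \citet{Hau95},
\begin{equation}\label{eq:haussler}
|\T|\le e(d+1)(2e/\epsilon)^d.
\end{equation}

Given $k\ge C\log(2/\delta)$ i.i.d.\ real variables with $L^p$ norm at most $M$, the median of the means of a suitable number of blocks, of order $\log(2/\delta)$, estimates their mean within
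\begin{equation}\label{eq:mom}
CM\big(\log(2/\delta)/k\big)^{\beta(p)}
\end{equation}
with probability at least $1-\delta$ \citep{BCL13}.

For probability measures $Q,Q'$ and any event $E$, the Bretagnolle--Huber inequality \citep[Chapter 2]{Tsy09} gives
\begin{equation}\label{eq:BH}
Q(E)+Q'(E^c)\ge\tfrac12e^{-\mathrm{KL}(Q,Q')}.
\end{equation}

Finally, $L$ real polynomials of degree at most $g\ge1$ in $v$ variables have at most
\begin{equation}\label{eq:warren}
(CgL)^v
\end{equation}
sign patterns in $\{-1,0,1\}^L$ \citep{War68,PR93}. The constants in this subsection are numerical.

\subsection{Proof of Lemma \ref{lem:count}}

Suppose first that the dimension is at most $1$. The family $\T(\ell)$ lives on $2k$ points. Build the tree described before Lemma \ref{lem:Linf}, with the smallest depth $r$ for which $2^r>2k$. Its last level is all of $\T(\ell)$. Level $l$ has at most $C2^l$ nodes, and each of its vectors has at most $4k2^{-l}$ nonzero entries. So the tree has $O(k)$ nodes and $O(k\log(2k))$ nonzero entries in all. It can be described with $O(k\log^2(2k))$ bits, and it determines $\T(\ell)$.

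Now let $\Phi$ be semialgebraic, with $\A\subset\R^\kappa$. By \eqref{eq:warren}, $|\T(\ell)|\le(Ck)^\kappa$ for $\ell\in\A^k$, so the dimension is finite. To count the families, we eliminate the coordinates of $a$ one at a time, as in cylindrical decomposition \citep{BPR06}.

Let $\mathcal R$ be a finite list of semialgebraic relations $\varphi(a;b_1,\ldots,b_q)$, where $a\in\R^j$ and $b_i\in\R^\kappa$. The \emph{pattern} of $a$ over $\ell$ is the list of truth values of $\varphi(a;\ell_{i_1},\ldots,\ell_{i_q})$, indexed by $\varphi\in\mathcal R$ and $i_1,\ldots,i_q\in[k]$. Let $S(\mathcal R,\ell)$ be the set of the patterns of all $a\in\R^j$. We claim that if $j\ge1$, there is a finite list $\mathcal R'$, independent of $k$ and with $(j-1,2q)$ in place of $(j,q)$, such that $S(\mathcal R',\ell)$ determines $S(\mathcal R,\ell)$.

Write $a=(a',y)$ with $y\in\R$. The fibers $\{y:\varphi(a',y;b_1,\ldots,b_q)\}$ have a uniformly bounded number of boundary points. For each fiber, let $\mathcal R'$ record the number of boundary points, and which of these points and of the complementary intervals belong to the fiber. For each two fibers over $a'$, let it also record how each boundary point of the first compares with each boundary point of the second. These are finitely many relations, and they are semialgebraic by the Tarski--Seidenberg theorem. The $\mathcal R'$-pattern of $a'$ determines the order of all the boundary points on the line over $a'$, and hence the set of $\mathcal R$-patterns on this line. Taking the union over $S(\mathcal R',\ell)$ proves the claim.

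Start with the relations $a\in\A$, $\Phi(a,b)=1$ and $\Phi(b,a)=1$, and apply the claim $\kappa$ times. Then $\T(\ell)$ is determined by the truth values of a fixed finite list of semialgebraic relations on $2^\kappa$-tuples of entries of $\ell$. It is therefore determined by the signs of $O(k^{2^\kappa})$ polynomials of bounded degree in the $\kappa k$ coordinates of $\ell$. As in the count of order types by \citet{GP86}, inequality \eqref{eq:warren} gives $\log G(k)\le Ck\log(2k)$. \qed

\end{document}
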